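\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{hypo}{A}
\newtheorem{thme}{Theorem}
\newtheorem{prop}[thme]{Proposition}
\newtheorem{lem}[thme]{Lemma}
\newtheorem{cor}[thme]{Corollary}
\newtheorem{result}[thme]{Result}
\theoremstyle{remark}
\newtheorem{req}[thme]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\risk}{\mathscr{R}_n}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}

\title{The price of jump filtering in non-parametric drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a jump diffusion is estimated on a space of dimension $D$ from
observations at times $0,\Delta,\ldots,n\Delta$. Removing the large increments
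should reduce the variance term from $(\sigma_0^2+\xi_0^2)D/(n\Delta)$ to
$\sigma_0^2D/(n\Delta)$, where $\sigma_0$ and $\xi_0$ bound the diffusion and
jump coefficients. We study this gain in the minimax sense, for stationary
mixing samples, $C^2$ drifts and smooth localised spaces of moderate dimension.
Suppose that the L\'evy measure is symmetric, with activity at most $\beta$,
and that the jump coefficient is an unknown adapted process, $H$-H\"older in
quadratic mean, with $0\le H\le1/2$. Then the full gain is attainable if and
only if $n\Delta^{2+2H}=o(D)$. In an explicit range, we also find the optimal
trade-off between the residual variance and the remainder term. For $H=0$, it
passes through the exponents $1/2-\beta/4$ and $1-\beta/2$ of Schmisser's risk
bound. In the Markov model with a L\'evy measure symmetric only near zero, no
gain is possible, however fast the sampling.
\end{abstract}

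\section{Introduction}

Let $X$ solve
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\Xi_{t^-}\,dL_t,\qquad
L_t=\int_0^t\!\!\int_\R z\,\tilde\mu(ds,dz).
\end{equation}
Here $W$ is a Brownian motion and $\tilde\mu$ a compensated Poisson measure of
intensity $\nu(dz)dt$, both relative to a filtration $(\mathscr F_t)$. The jump
coefficient $\Xi$ is c\`adl\`ag and adapted. We speak of the \emph{Markov model}
when $\Xi_t=\xi(X_t)$. From $X_0,X_\Delta,\ldots,X_{n\Delta}$, with $\Delta\to0$
and $T=n\Delta\to\infty$, we want to recover $b$ on $A=[0,1]$.

For the Markov model with $\sigma\le\sigma_0$, $\xi\le\xi_0$ and
$\int z^2\nu(dz)=1$, \citet{S} extends the least-squares method of \citet{CGR}.
On a space of dimension $D$, the risk of her first estimator is at most of the
order of the approximation error plus $(\sigma_0^2+\xi_0^2)D/T+\Delta$. For a
second estimator, which discards the large increments, her Theorem~7 replaces
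these two terms by
\begin{equation}\label{eq:schmisser}
\bigl(\sigma_0^2+c\Delta^{1/2-\beta/4}\bigr)\frac DT
+\Delta^{1-\beta/2}\ln^2(n)+\frac1T,
\end{equation}
where $\beta$ is the Blumenthal--Getoor index of $\nu$. The variance has gone
down and the remainder has gone up. We ask whether every estimator faces such a
trade-off.

The rate of convergence has been studied further by \citet{Dex} for continuous
observations, and by \citet{NO}, who also give a minimax lower bound for a fixed
jump mechanism. \citet{Mies} estimates the drift pointwise with a smooth jump
filter, under symmetry conditions. In parametric models, efficient filtering is
obtained by \citet{SY} under $n\Delta^2\to0$ at best. \citet{GLM} need
$n\Delta^{3-\epsilon}\to0$ for a bounded L\'evy density, and
$n\Delta^{2-\beta-\epsilon}\to0$ for tempered stable jumps with $\beta<1$.
\citet{AG} remove the condition on the step by means of a correction computed
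from the model. \citet{Cheng} treats unknown additive jumps of infinite
variation under $n\Delta^2\to0$ and further rate conditions. None of these works
shows that a sampling condition is necessary for filtering. Closest in spirit to
ours is the lower bound of \citet{JR} for the integrated volatility, over
semimartingales of bounded jump activity.

We work throughout with $C^2$ drifts, with $D^2\Delta\to0$ and with
$D^5\ln^2(T)/T\to0$. First, let $\nu$ be symmetric and let $\Xi$ be $H$-H\"older
in quadratic mean. The Markov model with Lipschitz $\xi$ has $H=1/2$, whereas
$H=0$ requires no regularity. For a smooth truncation at level $u$ we obtain,
with leading constant one, the variance $(\sigma_0^2+Cu^{2-\beta})D/T$ and the
remainder $C\Delta^{1+2H}u^{-2\beta}$, up to a design error (Theorem
\ref{th:upper}).

Our main result is a converse, valid for all estimators, on smooth localised
spaces (Theorem \ref{th:main}). Put $q_n=n\Delta^{2+2H}/D$. The variance
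constant $\sigma_0^2$ is attainable if and only if $q_n\to0$. For $q_n\le1$, the
minimax constant exceeds $\sigma_0^2$ by a term of exact order
$q_n^{(2-\beta)/(2+\beta)}$, provided this term dominates the design error. If
$q_n\to\infty$, no estimator has a constant below $\sigma_0^2+\xi_0^2$. For
$H=0$, the two exponents in \eqref{eq:schmisser} form an optimal pair (Corollary
\ref{cor}). The reason is that a small correlation between $W$ and $\Xi$ makes
symmetric variance-gamma jumps look skewed in the sample.

These lower bounds use a jump coefficient which is not a function of $X$. Inside
the Markov model, we prove that symmetry of $\nu$ near zero, which is the
hypothesis made for \eqref{eq:schmisser}, allows no reduction of the constant
$\sigma_0^2+\xi_0^2$ (Theorem \ref{th:markov}).

Section \ref{sec:ass} lists the assumptions. The upper bound is stated in Section
\ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section
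\ref{sec:ex} describes the least favourable models. Sections \ref{sec:proofs} and
\ref{sec:aux} contain the proofs.

\section{Assumptions}\label{sec:ass}

We fix $\beta\in(0,2)$, $H\in[0,1/2]$, $\sigma_0>0$, $0<\xi_1<\xi_0$ and
$K,\phi_0\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants
depending only on these numbers and on the filter $\psi$ below. Estimation takes
place on a linear space $S$ of dimension $D=D_n$, made of functions vanishing
outside $A$. We set
\[
\norm h_n^2=\frac1n\sum_{k=0}^{n-1}(h^2\one_A)(X_{k\Delta}),\qquad
\norm h_\varpi^2=\E\norm h_n^2,\qquad \risk(\hat b)=\E\norm{\hat b-b}_n^2 .
\]

\subsection{Assumptions on the model}

\begin{hypo}\label{a:coef}
The drift is $C^2$ and $|b(0)|,\norm{b'}_\infty,\norm{b''}_\infty\le K$. The
function $\sigma$ is $K$-Lipschitz with values in $[0,\sigma_0]$, and
$\xi_1\le\Xi_t\le\xi_0$.
\end{hypo}

\begin{hypo}\label{a:levy}
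We have $\int z^2\nu(dz)\le1$, and
$\int(1\wedge z^2/r^2)\,\nu(dz)\le Kr^{-\beta}$ for all $r>0$.
\end{hypo}

\begin{hypo}\label{a:mix}
The sequence $(X_{k\Delta})_{k\ge0}$ is stationary and its strong mixing
coefficient at lag $k$ is at most $Ke^{-k\Delta/K}$. Moreover,
$\norm h_{L^2}^2\le K\norm h_\varpi^2$ for $h\in S$.
\end{hypo}

\begin{hypo}\label{a:sym}
The measure $\nu$ is symmetric. For $s\ge0$ and $0<t\le1$,
\[
\E\bigl[(\Xi_{s+t}-\Xi_s)^2\mid\mathscr F_s\bigr]\le K^2t^{2H}
\quad\text{on }\{X_s\in A\}.
\]
\end{hypo}

Assumption A\ref{a:levy} bounds the activity from above and requires no density.
Assumption A\ref{a:mix} follows, for $K$ large, from the standing assumptions of
\citet{S}.

\subsection{Assumptions on the approximation spaces}

\begin{hypo}\label{a:norm}
For $h\in S$, $\norm h_\infty^2\le\phi_0^2D\norm h_{L^2}^2$.
\end{hypo}

The lower bounds use a stronger condition.

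\begin{hypo}\label{a:loc}
The space $S$ has an $L^2$-orthonormal basis $\phi=(\phi_1,\ldots,\phi_D)^\top$
of $C^2(\R)$ functions with
$\sup_x\sum_j|\phi_j^{(i)}(x)|\le\phi_0D^{i+1/2}$ for $i=0,1,2$.
\end{hypo}

One may take, at a given resolution, the translates supported in $A$ of a $C^2$
Daubechies scaling function. All statements refer to the asymptotic framework
\begin{equation}\label{eq:frame}
T\to\infty,\qquad D^2\Delta\to0,\qquad \ep_n:=\frac{D^5\ln^2(T)}{T}\to0 .
\end{equation}
The dimension may be fixed.

\section{Truncated estimator of the drift}\label{sec:upper}

Let $\psi$ be smooth and odd, with $|\psi(z)|\le|z|$, $\psi(z)=z$ on $[-1,1]$ and
$\psi=0$ outside $[-2,2]$. Put $\psi_u(z)=u\psi(z/u)$ and $\psi_\infty(z)=z$.
Given a known bounded function $b_\circ$ on $A$, minimise
\[
\frac1n\sum_{k=0}^{n-1}
\Bigl(\frac{\psi_u(X_{(k+1)\Delta}-X_{k\Delta})}{\Delta}-h(X_{k\Delta})\Bigr)^2
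\one_A(X_{k\Delta})
\]
over $h\in b_\circ+S$, and let $\tilde b_u$ be a minimiser clipped to $[-2K,2K]$.
The usual choice is $b_\circ=0$.

\begin{thme}[Risk of the truncated estimator]\label{th:upper}
Assume A\ref{a:coef}--A\ref{a:norm}. For $n$ large and
$9\sigma_0\sqrt{\Delta\ln(1/\Delta)}\le u\le1$,
\[
\risk(\tilde b_u)\le\inf_{h\in b_\circ+S}\norm{h-b}_\varpi^2
+\bigl(\sigma_0^2+Cu^{2-\beta}+C\ep_n\bigr)\frac DT+C\Delta^{1+2H}u^{-2\beta}.
\]
If $n\Delta^3=o(D)$, then, uniformly in the model and without A\ref{a:sym},
\[
\risk(\tilde b_\infty)\le\inf_{h\in b_\circ+S}\norm{h-b}_\varpi^2
+\bigl(\sigma_0^2+\xi_0^2+o(1)\bigr)\frac DT .
\]
\end{thme}

\begin{req}
The level $u=\Delta^{1/4}$ gives the variance term of \eqref{eq:schmisser}. The
remainder is then $\Delta^{1-\beta/2}$ with no regularity of $\Xi$, and
$\Delta^{2-\beta/2}$ in the Markov model with Lipschitz $\xi$. If $b$ is only
Lipschitz, the proof gives the first inequality with an extra term $C\Delta$.
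Our condition on $D$ is stronger than that of \citet{S}, and we do not select $S$
from the data.
\end{req}

\section{Lower bounds}\label{sec:lower}

From now on $b_\circ(x)=-x$. Let $\mathscr C_H$ be the class of models
\eqref{eq:model} which satisfy A\ref{a:coef}--A\ref{a:sym} and
$b\in b_\circ+S$, so that there is no approximation error. The minimax variance
constant is
\[
V_n=\frac TD\,\inf_{\hat b}\,\sup_{\mathscr C_H}\risk(\hat b),
\]
where the infimum is over all estimators based on $X_0,\ldots,X_{n\Delta}$. Set
\[
q_n=\frac{n\Delta^{2+2H}}{D},\qquad v_n=(1\wedge q_n)^{(2-\beta)/(2+\beta)} .
\]
In this section we assume A\ref{a:loc} and $K\ge K_0$, for a constant $K_0$
depending only on $\beta$, $\sigma_0$ and $\xi_0$.

\begin{thme}[Minimax variance constant]\label{th:main}\
\begin{enumerate}
\item We have $\limsup V_n\le\sigma_0^2$ if and only if $q_n\to0$.
\item If $q_n\le1$ and $\ep_n=o(v_n)$, then for $n$ large
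\[
\sigma_0^2+c\,q_n^{(2-\beta)/(2+\beta)}\le V_n\le
\sigma_0^2+C\,q_n^{(2-\beta)/(2+\beta)} .
\]
\item If $q_n\to\infty$, then $\liminf V_n\ge\sigma_0^2+\xi_0^2$. If also
$n\Delta^3=o(D)$, which is possible when $H<1/2$, then
$V_n\to\sigma_0^2+\xi_0^2$ and the untruncated estimator is asymptotically
minimax.
\end{enumerate}
The lower bounds remain true if $\sigma\equiv\sigma_0$ and the statistician is
given $\nu$ and the law of $\Xi$.
\end{thme}

For fixed $D$, the necessary and sufficient condition is thus $n\Delta^2\to0$
when $H=0$, and $n\Delta^3\to0$ when $H=1/2$. The index $\beta$ does not move the
threshold. It governs the trade-off between variance and remainder.

\begin{cor}[Optimal exponents]\label{cor}
Fix $S$. Let $0<\gamma_1<1-\beta/2$ with $\gamma_1\le(1+2H)(2-\beta)/4$. There
are estimators such that
\[
\sup_{\mathscr C_H}\risk(\hat b)\le
\bigl(\sigma_0^2+O(\Delta^{\gamma_1}+\ep_n)\bigr)\frac DT+O(\Delta^{\gamma_2})
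\]
along every sequence satisfying \eqref{eq:frame} if and only if
\[
\gamma_2\le\gamma^*:=1+2H-\frac{2\beta\gamma_1}{2-\beta}.
\]
For $\gamma_1=1/2-\beta/4$, we have $\gamma^*=1-\beta/2$ if $H=0$, and
$\gamma^*=2-\beta/2$ if $H=1/2$.
\end{cor}

The bound \eqref{eq:schmisser} is stated up to a multiplicative constant. Its
first exponent becomes meaningful when the leading constant is kept equal to one,
as it is here. We do not claim that Corollary \ref{cor} is sharp on the smaller
class of Markov models with symmetric $\nu$, where one could try to estimate
$\xi$ and correct the bias. Without global symmetry, the Markov model has a
stronger obstruction.

\begin{thme}[Local symmetry is not enough]\label{th:markov}
For every $\epsilon>0$ there is a finite L\'evy measure $\nu$, vanishing near
zero, with exponential tails and $\int z^2\nu(dz)=1$, such that
\[
\liminf_{n\to\infty}\frac TD\,\inf_{\hat b}\,\sup_{\mathscr M_\nu}\risk(\hat b)
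\ge\sigma_0^2+\xi_0^2-\epsilon .
\]
Here $\mathscr M_\nu$ is the class of Markov models with L\'evy measure $\nu$
satisfying A\ref{a:coef}--A\ref{a:mix}, $b\in b_\circ+S$, $\sigma\equiv\sigma_0$,
$\xi\in C^2$ and $\norm{\xi'}_\infty,\norm{\xi''}_\infty\le1$.
\end{thme}

\section{Examples}\label{sec:ex}

Models 1 and 2 are indexed by $\theta\in\Theta=[-\tau,\tau]^D$ and depend on a
small fixed $\delta>0$. In both,
\[
\sigma\equiv\sigma_0,\qquad b_\theta(x)=-x+h_\theta(x),\qquad
h_\theta=\theta^\top\phi .
\]
We shall always have $D^{5/2}\tau\to0$. By A\ref{a:loc}, the functions
$D^2h_\theta$, $Dh_\theta'$ and $h_\theta''$ then tend to zero uniformly.

\subsubsection*{Model 1: variance-gamma jumps with leverage}

For $\sqrt\Delta\le u\le1$, put $\lambda=u^{-\beta}$, $v=u^{2-\beta}$ and
\[
\nu(dz)=\frac{\lambda}{2}\,\frac{e^{-|z|/u}}{|z|}\,dz .
\]
Then $\int z^2\nu(dz)=v\le1$ and $\int|z|^\beta\nu(dz)=\Gamma(\beta)$. Since
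$1\wedge y^2\le|y|^\beta$, A\ref{a:levy} holds.

Let $w$ be the piecewise linear function on $[0,1]$ equal to $0$ on
$[0,\delta]\cup\{1\}$ and to $1$ on $[2\delta,1-\delta]$. Let $g$ be smooth, with
$|g|\le2/\delta$, $0\le g'\le1$ and $g'=1$ on $[-1/\delta,1/\delta]$. Set
\[
t_1=\delta\Delta,\qquad a=\frac{\delta^2\Delta^H}{2},\qquad
\rho=\frac{\xi_0^2v}{\sigma_0^2+\xi_0^2v},\qquad
\kappa=\frac{\rho}{\lambda a\sigma_0\sqrt{t_1}} .
\]
On $[0,\Delta]$, starting from $X_0=x$, let $G=W_{t_1}/\sqrt{t_1}$ and let $G'$
be an independent standard normal variable, revealed at time $t_1$. Define
\begin{gather*}
\eta=\kappa h_\theta(x),\qquad U=\eta G+\sqrt{1-\eta^2}\,G',\\
\Xi_t=\xi_0\exp\bigl(-\delta+a\,w(t/\Delta)g(U)\bigr).
\end{gather*}
The parameters will be chosen so that $|\eta|\le1/2$. The construction is
repeated on each sampling interval.

The process $\Xi$ is adapted and continuous, with values in
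$[\xi_0e^{-2\delta},\xi_0]\subset[\xi_1,\xi_0]$. Also,
\[
|\Xi_t-\Xi_s|\le\xi_0\delta\Delta^H\min\Bigl(2,\frac{|t-s|}{\delta\Delta}\Bigr)
\le2\xi_0|t-s|^H .
\]
Hence A\ref{a:coef} and A\ref{a:sym} hold. The successive variables $U$ are
independent and standard normal, so the law of $\Xi$ does not depend on $\theta$.

Informally, when $\eta>0$, visible jumps are slightly more frequent after an
upward move of $W$. Deleting the intervals which contain them deletes too many
upward moves, and hides a fraction $\rho$ of the signal $h_\theta$.

\subsubsection*{Model 2: nearly gamma jumps}

Let $\chi$ be the eighth power of a smooth non-decreasing function equal to $0$
on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
\[
\nu(dz)=\one_{z>0}\,k(z)\frac{dz}z,\qquad k(z)=c_\delta e^{-z}\chi(\delta\ln z),
\]
with $c_\delta$ such that $\int z^2\nu(dz)=1$. Let $m_1=\int z\nu(dz)$ and
\[
\xi_*=(1-\delta)\xi_0,\quad \rho=\frac{\xi_0^2}{\sigma_0^2+\xi_0^2},\quad
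\kappa=\frac{\rho}{m_1\xi_*},\quad \xi_\theta=\xi_*(1+\kappa h_\theta).
\]
We take $\Xi_t=\xi_\theta(X_t)$. The measure $\nu$ vanishes near zero, so it is
symmetric there.

\subsubsection*{Model 3: Poisson jumps}

Take $b(x)=-x$, $\sigma=\xi=1$, and let $\nu$ be the unit mass at $1$. This model
meets the hypotheses of Theorem~7 in the arXiv version of \citet{S}. Given
$X_{k\Delta}=x\in A$, the increment is a Gaussian variable with mean
$-(x+1)(1-e^{-\Delta})$ and variance at most $\Delta$, plus an independent sum of
jumps, each at least $e^{-\Delta}$. Her threshold is of order
$\sqrt\Delta\ln(n)\to0$. Outside an event of probability $O(e^{-c\ln^2n})$, it
keeps the increment exactly when there is no jump. The truncated response
therefore has conditional mean $b(x)-1+o(1)$. On a fixed space containing the
affine functions, the estimator converges to $b-1$. So \eqref{eq:schmisser} does
require more than symmetry near zero.

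\section{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the operator norm and
$\norm\cdot_p$ for the $L^p(\Prob)$ norm. A \emph{block} is a set of at most
$\lceil1/\Delta\rceil$ consecutive indices. The following inequalities are in
\citet{Dou}, Sections 1.2.2 and 1.4.1.

\begin{result}\label{res:mix}
If $Y$ and $Y'$ are measurable for two $\sigma$-fields with strong mixing
coefficient $\alpha$, then
$|\mathrm{Cov}(Y,Y')|\le8\alpha^{1/2}\norm Y_4\norm{Y'}_4$. If $(\zeta_i)$ is a
centred real sequence, not necessarily stationary, with mixing coefficients at
most $Ce^{-j/C}$, then
$\norm{\sum_{i\le l}\zeta_i}_p\le C_p\sqrt l\max_i\norm{\zeta_i}_{2p}$ for
$p\ge2$.
\end{result}

Let $\varphi=(\varphi_1,\ldots,\varphi_D)^\top$ be a basis of $S$ which is
orthonormal for $\norm\cdot_\varpi$. Put
\[
\Lambda=\frac1n\sum_{k=0}^{n-1}\varphi\varphi^\top(X_{k\Delta}),\qquad
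R=\Lambda-I,\qquad \Omega_n=\{\norm R\le1/2\}.
\]
By A\ref{a:norm} and the norm inequality in A\ref{a:mix},
$\sup_x|\varphi(x)|^2\le CD$. The next lemma serves for both the upper and the
lower bounds. It is proved in Section \ref{sec:aux}.

\begin{lem}\label{lem:design}
Let $0\le n_0\le n$ and let $e_k$, $-n_0\le k<n$, be random vectors in $\R^D$.
Suppose that the sequence $(X_{k\Delta},e_k)$, not necessarily stationary, has
mixing coefficients at most $Ce^{-k\Delta/C}$, and that $|\varphi|^2\le CD$. Then,
for all $p\ge2$,
\[
\E\norm R^p\le C_p(D^2/\sqrt T)^p,\qquad
\Prob(\norm R>T^{-1/20})\le C_pT^{-p}.
\]
Suppose also that each coordinate of the sum of the $e_k$ over any block has
$L^8$ norm at most $C\sqrt D$. Let $\bar N=T^{-1}\sum_k(e_k-\E e_k)$ and
$N=m+\bar N$, with $m\in\R^D$ deterministic. For $n$ large,
\[
\E\bigl[N^\top\Lambda^{-1}N\one_{\Omega_n}\bigr]
\le\E|\bar N|^2+3|m|^2+CD^6/T^2 .
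\]
\end{lem}

\subsection{Proof of Theorem \ref{th:upper}}

\begin{lem}\label{lem:filter}
Let $Z=X_{(k+1)\Delta}-X_{k\Delta}$. For $u$ as in the theorem, on
$\{X_{k\Delta}\in A\}$,
\begin{align*}
\bigl|\Delta^{-1}\E[\psi_u(Z)\mid\mathscr F_{k\Delta}]-b(X_{k\Delta})\bigr|
&\le C\Delta^{1/2+H}u^{-\beta},\\
\Delta^{-1}\E[\psi_u^2(Z)\mid\mathscr F_{k\Delta}]&\le\sigma_0^2+Cu^{2-\beta}.
\end{align*}
For $u=\infty$, without A\ref{a:sym}, the right-hand sides may be replaced by
$C\Delta$ and $\sigma_0^2+\xi_0^2+C\Delta$.
\end{lem}

Call these right-hand sides $\sqrt r$ and $V$. As $|b|\le2K$ on $A$, clipping
does not increase the loss and makes it at most $16K^2$. We may thus assume
$r\le1$, and $\Omega_n^c$ contributes $O(T^{-2})$. On $\Omega_n$, Pythagoras'
theorem gives
\begin{equation}\label{eq:pyth}
\norm{\tilde b_u-b}_n^2\le\min_{h\in b_\circ+S}\norm{h-b}_n^2+N^\top\Lambda^{-1}N,
\end{equation}
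where $N=T^{-1}\sum_{k=0}^{n-1}e_k$ and
\[
e_k=\varphi(X_{k\Delta})
\bigl(\psi_u(X_{(k+1)\Delta}-X_{k\Delta})-\Delta b(X_{k\Delta})\bigr).
\]
The first term of \eqref{eq:pyth} has mean at most
$\inf_h\norm{h-b}_\varpi^2$.

Write $e_k=e_k'+e_k''$ with $e_k''=\E[e_k\mid\mathscr F_{k\Delta}]$. By Lemma
\ref{lem:filter}, $e_k''$ is $\Delta\varphi(X_{k\Delta})$ times a scalar bounded
by $\sqrt r$. Testing against unit vectors, and using that the $e_k'$ are
martingale differences, we obtain
\begin{equation}\label{eq:basic}
|\E N|^2\le r,\qquad \Bigl|\frac1T\sum e_k''\Bigr|^2\le r\norm\Lambda,\qquad
\E\Bigl|\frac1T\sum e_k'\Bigr|^2\le\frac{VD}T .
\end{equation}
For $u=\infty$ we have $r=C\Delta^2=o(D/T)$. The second assertion follows from
\eqref{eq:pyth} and \eqref{eq:basic} on the event $\{\norm R\le T^{-1/20}\}$.

Let now $u\le1$. Cut $\{0,\ldots,n-1\}$ into consecutive blocks of maximal
length, and let $\zeta_i=\zeta_i'+\zeta_i''$ be the block sums. We have
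$|\zeta_i''|\le C\sqrt{rD}$ and $\E|\zeta_i'|^2\le CD$. Each coordinate of $e_k'$
is bounded by $C\sqrt D$ and has conditional variance at most $CD\Delta$. The
Burkholder--Rosenthal inequality thus gives the $L^8$ condition of Lemma
\ref{lem:design}. Since the $\zeta_i'$ are orthogonal,
\[
\operatorname{tr}\mathrm{Cov}(\zeta_i,\zeta_j)
\le\one_{i=j}\,\E|\zeta_i'|^2+CD\sqrt r .
\]
When $|i-j|>C\ln T$, Result \ref{res:mix} bounds this trace by $CD^2/T^2$.
Therefore
\[
\E|\bar N|^2\le\frac{VD}T+\frac{CD\sqrt r\ln T}{T}+\frac{CD^2}{T^2}
\le\frac{VD}T+r+\frac{CD^2\ln^2T}{T^2}.
\]
Lemma \ref{lem:design}, with $m=\E N$, completes the proof.

\subsubsection{Proof of Lemma \ref{lem:filter}}

We take $k=0$, work conditionally on $\mathscr F_0$, and write $x=X_0\in A$ and
$\lambda=u^{-\beta}\ge1$. For $t\le\Delta$, set $Z_t=X_t-x$ and
$\bar Z_t=\sigma(x)W_t+\Xi_0L_t$. Gronwall's lemma, the It\^o isometry and
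Taylor's formula give
\begin{equation}\label{eq:mom}
\E Z_t^2\le C\Delta,\quad \E(Z_t-\bar Z_t)^2\le C\Delta^{1+2H},\quad
|\E b(X_t)-b(x)|\le C\Delta .
\end{equation}
Only the last bound uses $b''$. It becomes $C\sqrt\Delta$ for Lipschitz $b$.

\paragraph{Bound of the second moment.}
We have $Z_\Delta=\Delta b(x)+M+I_\Delta$, where $M$ is the martingale part and
$\E I_\Delta^2\le C\Delta^3$. Thus $\E Z_\Delta^2\le\E M^2+C\Delta^2$. With
\eqref{eq:mom}, this settles the case $u=\infty$.

For $u\le1$, the jumps of $L$ larger than $u$ need no compensation, by symmetry.
Let $Z'$ be $Z_\Delta$ with these jumps removed from $M$. As above,
$\E Z'^2\le\Delta(\sigma_0^2+K\xi_0^2u^{2-\beta})+C\Delta^2$. The event
$\{Z'\ne Z_\Delta\}$ has probability at most $K\lambda\Delta$, and
$\psi_u^2(Z_\Delta)\le Z'^2+4u^2\one_{Z'\ne Z_\Delta}$. As $\Delta\le Cu^2$, the
second inequality follows.

\paragraph{Bound of the bias.}
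We first note that
\begin{equation}\label{eq:tail}
\Prob(|Z_t|>u/2)\le C\lambda\Delta .
\end{equation}
Indeed, the drift, Brownian and jump parts of $Z_t$ exceed $u/6$ in absolute
value with probabilities at most $C\Delta^2/u^2$,
$2\exp(-u^2/(72\sigma_0^2\Delta))\le2\Delta$ and
$C\Delta\int(1\wedge z^2/u^2)\nu(dz)$ respectively.

Let $B_t$ be an auxiliary centred normal variable of variance
$\sigma^2(x)(\Delta-t)$. Define $\Psi_t(y)=\E\psi_u(y+B_t)$ and
$F_t(y,\xi)=\E F(y+B_t,\xi)$, where
\[
F(y,\xi)=\frac12\int
\bigl[\psi_u(y+\xi z)+\psi_u(y-\xi z)-2\psi_u(y)\bigr]\nu(dz).
\]
These functions are odd in $y$. It\^o's formula for $\Psi_t(Z_t)$ shows that
$\E\psi_u(Z_\Delta)$ equals
\[
\int_0^\Delta\E\Bigl[b(X_t)\Psi_t'(Z_t)
+\frac{\sigma^2(X_t)-\sigma^2(x)}2\Psi_t''(Z_t)+F_t(Z_t,\Xi_t)\Bigr]dt .
\]
The function $\psi_u''$ is bounded by $C/u$ and supported in $\{u\le|y|\le2u\}$.
Also, $\Prob(|B_t|>u/2)\le2\Delta$ and $\E|B_t|\le Cu$. Hence
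\[
|\Psi_t'(y)-1|+|y\Psi_t''(y)|\le C\bigl(\Delta+\one_{|y|>u/2}\bigr).
\]
By \eqref{eq:mom} and \eqref{eq:tail}, the first two terms have total mean
$b(x)+O(\lambda\Delta)$.

For the third term, we claim that, for $\xi\in[\xi_1,\xi_0]$,
\begin{equation}\label{eq:F}
|\partial_yF(y,\xi)|\le C\lambda,\qquad |\partial_\xi F(y,\xi)|\le C\lambda|y| .
\end{equation}
The first bound follows from A\ref{a:levy}, since the second difference of
$\psi_u'$ is at most $C(1\wedge z^2/u^2)$. For the other, put
$Q(y,s)=\psi_u'(y+s)-\psi_u'(y-s)$, so that
$\partial_\xi F=\frac12\int zQ(y,\xi z)\nu(dz)$. The function $Q$ is bounded and
vanishes on both axes, whence $|Q(y,s)|\le C|ys|/u^2$. If $|s|>4u$, it vanishes
unless $|y|\ge|s|/2$. In all cases $|sQ(y,s)|\le C|y|(1\wedge s^2/u^2)$, which
proves \eqref{eq:F}.

Since $\bar Z_t$ is symmetric, $\E F_t(\bar Z_t,\Xi_0)=0$. By \eqref{eq:F},
\eqref{eq:mom} and A\ref{a:sym},
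\[
|\E F_t(Z_t,\Xi_t)|\le
C\lambda\,\E\bigl[(|Z_t|+\sqrt\Delta)|\Xi_t-\Xi_0|+|Z_t-\bar Z_t|\bigr]
\le C\lambda\Delta^{1/2+H}.
\]
This proves the lemma.

\subsection{An information inequality}

In Models 1 and 2, the path on each sampling interval is built from its starting
point and a fresh copy of the noise. The sample is therefore a Markov chain, with
kernel $P_\theta$ say. Suppose that we have centred random variables $\Sc(h)$,
linear in $h\in S$, which are functions of $\theta$, of the starting point $x$
and of the noise on $[0,\Delta]$. Denote by $\Sc_k(h)$ their analogues on the
$k$th interval. Consider three conditions, uniform in $\theta$ and $x$.
\begin{enumerate}
\item[(a)] For $f\in C_b^2$, with $\theta_s=\theta+s(\theta'-\theta)$,
\[
P_{\theta'}f(x)-P_\theta f(x)
=\int_0^1\E_{\theta_s,x}\bigl[f(X_\Delta)\Sc(h_{\theta'-\theta})\bigr]ds .
\]
\item[(b)] The sum of the $\Sc_k(h)$ over a block has $L^8$ norm at most
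$C\norm h_\infty$.
\item[(c)] For some $J\in[c,C]$, some $d_n\to0$ and every vector $\varphi=M\phi$
with $\norm M^2\le K_0$,
\[
\E_{\theta,x}|\Sc(\varphi)|^2\le\Delta\bigl(J|\varphi(x)|^2+CD(1+x^2)d_n\bigr).
\]
\end{enumerate}
From here on, $C$ may also depend on $\delta$, whereas $K_0,C_1,C_2,C_3$ do not.
The following version of the van Trees inequality \citep{GL} is proved in Section
\ref{sec:aux}.

\begin{prop}\label{prop:vt}
In Model 1 or 2, assume (a)--(c) and $D^{5/2}\tau\to0$. For $n$ large, each
$P_\theta$ has a stationary version satisfying A\ref{a:mix} with constant $K_0$.
For these versions,
\[
\frac TD\inf_{\hat b}\sup_{\theta\in\Theta}\risk(\hat b)\ge
\Bigl(J+\frac{3\pi^2K_0}{T\tau^2}\Bigr)^{-1}-C(d_n+\ep_n).
\]
\end{prop}

To check (c), we use $|\varphi^{(i)}|\le CD^{i+1/2}$. Together with It\^o's
formula, this gives for $t\le\Delta$
\begin{equation}\label{eq:freeze}
\begin{aligned}
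\E_{\theta,x}|\varphi(X_t)-\varphi(x)|^2&\le CD^3\Delta(1+x^2),\\
|\E_{\theta,x}\varphi(X_t)-\varphi(x)|&\le CD^{5/2}\Delta .
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

We use Model 1. Write $w_t=w(t/\Delta)$ and
\[
\Kc_{s,t}=\exp\int_s^tb_\theta'(X_r)\,dr,\qquad
\omega_t=g'(U)\,w_t\,\frac1{t_1}\int_0^{t_1}\Kc_{s,t}\,ds .
\]
The process $\omega$ vanishes on $[0,t_1]$ and is predictable. The key step is
the following exact formula, proved below.

\begin{lem}\label{lem:score}
If $|\eta|\le1/2$ for all $\theta$ and $x$, condition (a) holds with
\begin{align*}
\Sc(h)={}&\frac1{\sigma_0}\int_0^\Delta\bigl(h(X_t)-\rho\,\omega_th(x)\bigr)dW_t
+\frac{\rho h(x)}v\int_0^\Delta\frac{\omega_t}{\Xi_t}\,dL_t\\
&-\frac{\eta\,a\,g'(U)}{\sigma_0\sqrt{t_1}}\int_0^{t_1}h(X_s)\,ds
\int_{t_1}^\Delta\!\!\int w_t\frac{|z|}u\,\tilde\mu(dt,dz).
\end{align*}
\end{lem}

\paragraph{Step 1: conditions (b) and (c).}
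We have $\rho\le Cv$ and $u\ge\sqrt\Delta$. So the Brownian integrand of $\Sc(h)$
is bounded by $C\norm h_\infty$, and its Poisson integrand by
$C\norm h_\infty|z|$. Moreover, $\int(z^2+z^8)\nu(dz)\le C$. The
Burkholder--Davis--Gundy and Kunita inequalities \citep[Theorem 4.4.23]{App}
give (b).

The three terms of $\Sc$ are orthogonal, the last two because
$\int z|z|\nu(dz)=0$. For the vector $\varphi$, the third has second moment at
most $CD\lambda\Delta^2$. In the first, we write
\[
\varphi(X_t)-\rho\omega_t\varphi(x)
=(1-\rho\omega_t)\varphi(x)+\bigl(\varphi(X_t)-\varphi(x)\bigr),
\]
expand the square and apply \eqref{eq:freeze}. We obtain
\[
\E_{\theta,x}|\Sc(\varphi)|^2\le
|\varphi(x)|^2\int_0^\Delta\E_{\theta,x}\,j(\omega_t,\Xi_t)\,dt
+C\Delta D(1+x^2)d_n,
\]
where
\[
j(\omega,\xi)=\frac{(1-\rho\omega)^2}{\sigma_0^2}+\frac{\rho^2\omega^2}{v\xi^2},
\qquad d_n=D^2\Delta+vD\sqrt\Delta+\lambda\Delta .
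\]
By the choice of $\rho$, $j(1,\xi_0)=(\sigma_0^2+\xi_0^2v)^{-1}$. The gradient of
$j$ is $O(v)$ on $[0,2]\times[\xi_1,\xi_0]$. Now $w_t=1$ outside a set of length
$3\delta\Delta$, $\Prob(g'(U)\ne1)\le\delta^2$, $\Kc_{s,t}=1+O(\Delta)$ and
$|\Xi_t-\xi_0|\le2\delta\xi_0$. For $n$ large, the inequality in (c) thus holds
with
\[
J=(\sigma_0^2+\xi_0^2v)^{-1}+C_1\delta v .
\]

\paragraph{Step 2: choice of the parameters.}
Assume $\ep_n=o(v_n)$ and take $\tau^2=1/(\delta vT)$. As $v/\lambda=u^2$,
\[
\eta^2\le\kappa^2\phi_0^2D\tau^2
\le C_2\frac{u^4}{\delta^5\Delta^{1+2H}}\,\frac{D}{\delta vT}
=\frac{C_2\,u^{2+\beta}}{\delta^6q_n},
\]
where we may suppose $C_2\ge1$. We choose
$u^{2+\beta}=1\wedge(\delta^6q_n/(4C_2))$. Then $|\eta|\le1/2$ and
$v_n/C\le v\le v_n$. In particular, $D^5\tau^2\le C\ep_n/v_n\to0$. If $u<1$, then
\begin{equation}\label{eq:u4}
u^4=u^{2+\beta}v\ge\frac{q_nv_n}C\ge\frac{T\Delta^2v_n}{CD}
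=\frac{v_n}{C\ep_n}\,(D^2\Delta\ln T)^2 .
\end{equation}
So $D^2\Delta=o(u^2)$, and this also holds if $u=1$. It follows that
$u\ge\sqrt\Delta$ and $d_n=o(v)$. The stationary versions belong to
$\mathscr C_H$, and Proposition \ref{prop:vt} yields
\begin{equation}\label{eq:lower}
V_n\ge\sigma_0^2+\bigl(\xi_0^2-C_3\delta-o(1)\bigr)v .
\end{equation}

\paragraph{Step 3: lower bounds.}
For a fixed small $\delta$, \eqref{eq:lower} gives $V_n\ge\sigma_0^2+cv_n$. This
is the lower bound of part 2. If $q_n\not\to0$, it applies along a subsequence on
which $v_n$ is bounded below, which proves necessity in part 1. If
$q_n\to\infty$, then $v=1$ for $n$ large, whatever $\delta$. Letting $\delta\to0$
gives the lower bound of part 3.

\paragraph{Step 4: upper bounds.}
For every level $u$ allowed in Theorem \ref{th:upper},
\[
V_n\le\sigma_0^2+C(u^{2-\beta}+\ep_n+q_nu^{-2\beta}).
\]
For part 1, take $u=q_n^{1/(2+\beta)}\vee\Delta^{1/4}$. For part 2, take
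$u=q_n^{1/(2+\beta)}$. This level is allowed if $u\ge\Delta^{1/4}$. Otherwise
$T\ge1/v_n\ge\Delta^{-(2-\beta)/4}$, and the computation \eqref{eq:u4} shows that
$\Delta\ln(1/\Delta)=o(u^2)$, so it is again allowed. The upper bound in part 3
is the second assertion of Theorem \ref{th:upper}.

\subsubsection{Proof of Lemma \ref{lem:score}}

\paragraph{An identity for the L\'evy measure.}
For $f\in C_b^1$ and $\xi>0$, put
\[
\mathcal A_\xi f(y)=\int\xi z\,f'(y+\xi z)\,\nu(dz),\qquad
\nabla_zf(y)=f(y+\xi z)-f(y).
\]
We have $z\nu(dz)=\frac\lambda2\operatorname{sgn}(z)e^{-|z|/u}dz$. An integration
by parts on each half-line gives
\begin{equation}\label{eq:stein1}
\mathcal A_\xi f(y)=\frac\lambda{2u}\int e^{-|z|/u}\nabla_zf(y)\,dz
=\int\frac{|z|}u\nabla_zf(y)\,\nu(dz).
\end{equation}
Differentiating the middle expression and integrating by parts again,
\begin{equation}\label{eq:stein2}
\begin{aligned}
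(\mathcal A_\xi f)'(y)&=\frac\lambda{2u}\int e^{-|z|/u}f'(y+\xi z)\,dz-\lambda f'(y)\\
&=\lambda\Bigl(\int\frac z{v\xi}\nabla_zf(y)\,\nu(dz)-f'(y)\Bigr).
\end{aligned}
\end{equation}
This is an infinitesimal form of the Stein identity for variance-gamma laws
\citep{Gaunt}. Its right-hand side combines a skewing of the jumps with a drift
in the opposite direction.

\paragraph{The interval $[t_1,\Delta]$.}
Fix $f\in C_b^2$. Given $U$, the coefficient $\Xi$ is deterministic. Let
$\Phi_t(y)=\E[f(X_\Delta)\mid X_t=y,U]$ and $\Phi(y,U)=\Phi_{t_1}(y)$. In this
paragraph, expectations are taken given $X_{t_1}=y$ and $U$.

The noise is additive and $b_\theta',b_\theta''$ are bounded and continuous. So
$\Phi_t\in C_b^2$ solves the backward Kolmogorov equation, and $\Phi_t'(X_t)$ is
the conditional mean of $f'(X_\Delta)\Kc_{t,\Delta}$. By It\^o's formula, with
$\xi=\Xi_t$ in $\nabla_z$,
\begin{equation}\label{eq:repr}
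f(X_\Delta)=\Phi(y,U)+\int_{t_1}^\Delta\sigma_0\Phi_t'(X_t)\,dW_t
+\int_{t_1}^\Delta\!\!\int\nabla_z\Phi_t(X_{t^-})\,\tilde\mu(dt,dz).
\end{equation}
The process $L$ has integrable variation and is the sum of its jumps. Pathwise,
\[
\partial_UX_\Delta=a\,g'(U)\sum_{t_1<t\le\Delta}
w_t\,\Kc_{t,\Delta}\,\Xi_t\,(L_t-L_{t^-}).
\]
The Markov property at the jump times and the compensation formula then give
\[
\partial_U\Phi=a\,g'(U)\int_{t_1}^\Delta w_t\,
\E\bigl[\mathcal A_{\Xi_t}\Phi_t(X_t)\bigr]dt .
\]
Since $\partial_yX_t=\Kc_{t_1,t}$,
\[
\partial_y\partial_U\Phi=a\,g'(U)\int_{t_1}^\Delta w_t\,
\E\bigl[\Kc_{t_1,t}(\mathcal A_{\Xi_t}\Phi_t)'(X_t)\bigr]dt .
\]
We insert \eqref{eq:stein1} and \eqref{eq:stein2}, and use \eqref{eq:repr} with
the It\^o isometry, as in \citet{EL}:
\begin{align}
\partial_U\Phi&=a\,g'(U)\,\E\Bigl[f(X_\Delta)
\int_{t_1}^\Delta\!\!\int w_t\frac{|z|}u\,\tilde\mu(dt,dz)\Bigr],\label{eq:dU}\\
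\partial_y\partial_U\Phi&=\lambda a\,g'(U)\,\E\Bigl[f(X_\Delta)
\int_{t_1}^\Delta w_t\Kc_{t_1,t}
\Bigl(\frac{dL_t}{v\Xi_t}-\frac{dW_t}{\sigma_0}\Bigr)\Bigr].\label{eq:dyU}
\end{align}

\paragraph{Differentiation in $\theta$.}
The variable $X_\Delta$ is pathwise $C^1$ in $\theta$, with derivative dominated
by an integrable variable. Hence $P_\theta f(x)=\E\Phi(X_{t_1},U)$ is $C^1$.
Replace $h_\theta$ by $h_\theta+sh$. The derivative at $s=0$ is the sum of three
contributions.

The change of drift on $[t_1,\Delta]$ contributes, by Girsanov's theorem,
\[
\E\Bigl[f(X_\Delta)\,\frac1{\sigma_0}\int_{t_1}^\Delta h(X_t)\,dW_t\Bigr].
\]

For the change of drift on $[0,t_1]$, Girsanov's theorem also replaces $G$ by
$G-s(\sigma_0\sqrt{t_1})^{-1}\int_0^{t_1}h(X_t)dt$. The contribution is
\[
\E\Bigl[f(X_\Delta)\,\frac1{\sigma_0}\int_0^{t_1}h(X_t)\,dW_t\Bigr]
-\frac\eta{\sigma_0\sqrt{t_1}}\,
\E\Bigl[\partial_U\Phi(X_{t_1},U)\int_0^{t_1}h(X_t)\,dt\Bigr].
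\]

Finally, $\eta$ changes at rate $\kappa h(x)$, and
$\partial_\eta U=(G-\eta U)/(1-\eta^2)$. On $[0,t_1]$, write $W_t$ as
$tG/\sqrt{t_1}$ plus an independent Brownian bridge. As $\Xi$ is constant on this
interval, $\partial_GX_{t_1}=\sigma_0t_1^{-1/2}\int_0^{t_1}\Kc_{s,t_1}ds$. Given
$U$, the variable $G$ is normal with mean $\eta U$ and variance $1-\eta^2$. A
Gaussian integration by parts \citep{Price} shows that the contribution is
\begin{multline*}
\kappa h(x)\,\E\Bigl[\partial_U\Phi(X_{t_1},U)\frac{G-\eta U}{1-\eta^2}\Bigr]\\
=\kappa\sigma_0\sqrt{t_1}\,h(x)\,
\E\Bigl[\partial_y\partial_U\Phi(X_{t_1},U)\,
\frac1{t_1}\int_0^{t_1}\Kc_{s,t_1}\,ds\Bigr].
\end{multline*}
By \eqref{eq:dU}, \eqref{eq:dyU} and $\kappa\sigma_0\sqrt{t_1}\lambda a=\rho$,
the three contributions add up to $\E[f(X_\Delta)\Sc(h)]$. Integration along a
segment gives (a).

\subsection{Proof of Corollary \ref{cor}}

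If $\gamma_2\le\gamma^*$, apply Theorem \ref{th:upper} with
$u=\Delta^{\gamma_1/(2-\beta)}$. If $\gamma_2>\gamma^*$, take
$T\asymp\Delta^{\gamma_1-\gamma^*-s}$ with $s\in(0,\gamma_2-\gamma^*)$ small. The
restriction on $\gamma_1$ means that $\gamma^*\ge2\gamma_1$. Hence $T\to\infty$,
$\ep_n=o(\Delta^{\gamma_1})$ and $T\Delta^{\gamma_2}=o(\Delta^{\gamma_1})$. The
inequality would give $V_n\le\sigma_0^2+O(\Delta^{\gamma_1})$. But $q_n\to0$ and
$v_n\asymp\Delta^{\gamma_1-s(2-\beta)/(2+\beta)}$, which contradicts part 2 of
Theorem \ref{th:main}.

\subsection{Proof of Theorem \ref{th:markov}}

We use Model 2 with $\tau^2=1/(\delta T)$. Where $k>0$, put
\[
\ell(z)=-\frac{zk'(z)}{k(z)}=z-\delta\,\frac{\chi'}{\chi}(\delta\ln z).
\]
Then $\int\ell\,d\nu=0$ and $\int\ell^8d\nu<\infty$. As $\delta\to0$, we have
$c_\delta\to1$, $m_1\to1$ and
\[
\int(\ell(z)-z)^2\nu(dz)\le c_\delta\,\delta\int\frac{\chi'^2}\chi\to0,
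\qquad\text{so that}\qquad \int\ell^2d\nu\to1 .
\]
Also, $\int z^\beta\nu(dz)\le c_\delta\Gamma(\beta)$, which gives A\ref{a:levy}.
The conditions on $b_\theta$ and $\xi_\theta$ hold for $\delta$ small and $n$
large.

Between jumps, $X$ has drift
$b_\theta(x)-m_1\xi_\theta(x)=-x-m_1\xi_*+(1-\rho)h_\theta(x)$. Its jumps have
intensity $k(y/\xi_\theta(X_{t^-}))\,dy/y$ on $y>0$, whose total mass is finite
and free of $\theta$. Take as reference the process with drift $-x-m_1\xi_*$
between jumps and jump intensity $e^{-y}dy$ on $y>0$. The Girsanov likelihood of
the path on $[0,\Delta]$ is $C^1$ in $\theta$, with score
\[
\Sc(h)=\frac{1-\rho}{\sigma_0}\int_0^\Delta h(X_t)\,dW_t
+\int_0^\Delta\!\!\int\frac{\kappa h}{1+\kappa h_\theta}(X_{t^-})\,
\ell(z)\,\tilde\mu(dt,dz).
\]
Fubini's theorem gives (a), and (b) follows as in Model 1. By \eqref{eq:freeze},
(c) holds for $n$ large with $d_n=D^2\Delta$ and
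\[
J=\frac{(1-\rho)^2}{\sigma_0^2}+(1+\delta)\kappa^2\int\ell^2d\nu
\ \xrightarrow[\delta\to0]{}\
\frac{(1-\rho)^2}{\sigma_0^2}+\frac{\rho^2}{\xi_0^2}=\frac1{\sigma_0^2+\xi_0^2}.
\]
Proposition \ref{prop:vt}, with $\delta$ small enough, proves the theorem.

\section{Auxiliary proofs}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:design}}

Group the indices into $O(T)$ consecutive blocks. Then $TR_{ij}$ and $T\bar N_i$
are sums of centred, exponentially mixing terms. For $TR_{ij}$ these terms are
bounded by $CD$, and for $T\bar N_i$ their $L^8$ norms are at most $C\sqrt D$.
Result \ref{res:mix} gives $\norm{R_{ij}}_p\le C_pD/\sqrt T$ and
$\norm{\bar N_i}_4\le C\sqrt{D/T}$. Hence
\[
\E\norm R^p\le C_p(D^2/\sqrt T)^p,\qquad \E|\bar N|^4\le CD^4/T^2 .
\]
As $D^2/\sqrt T\le T^{-1/10}$, Markov's inequality gives the probability bound.

Expand $T^3\E[\bar N_iR_{ij}\bar N_j]$ as a sum over triples of blocks. Order each
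triple and split it at its larger gap, of length $l$ say. One side consists of a
single centred factor. By Result \ref{res:mix}, the corresponding term is at most
$CD^2e^{-l/C}$. There are $O(T(l+1))$ such triples. Therefore
$|\E[\bar N^\top R\bar N]|\le CD^4/T^2$.

The matrix $I-R+2R^2$ is always positive, and it dominates $\Lambda^{-1}$ on
$\Omega_n$. Since $R$ and $\bar N$ are centred,
\begin{align*}
\E[N^\top\Lambda^{-1}N\one_{\Omega_n}]
&\le|m|^2+\E|\bar N|^2-2m^\top\E[R\bar N]-\E[\bar N^\top R\bar N]+2\E|RN|^2\\
&\le|m|^2+\E|\bar N|^2
+C\Bigl(\frac{|m|D^3}T+\frac{|m|^2D^4}T+\frac{D^6}{T^2}\Bigr).
\end{align*}
The result follows, because $D^4/T\to0$.

\subsection{Proof of Proposition \ref{prop:vt}}

\paragraph{Step 1: several observations.}
Condition (a) is an equality between finite signed measures, so it extends to
bounded measurable $f$. Start the chain at a fixed point, and let $F$ be a bounded
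measurable function of its first $l$ steps. The product rule for the kernels,
which follows from Fubini's theorem, and the Markov property give
\begin{equation}\label{eq:multi}
\E_{\theta'}F-\E_\theta F
=\int_0^1\E_{\theta_s}\Bigl[F\sum_{k<l}\Sc_k(h_{\theta'-\theta})\Bigr]ds .
\end{equation}

\paragraph{Step 2: Assumption A\ref{a:mix}.}
In this step $C_*$ depends only on $\sigma_0$ and $\xi_0$. Since
$|h_\theta|\le1$, variation of constants gives
$\E_{\theta,x}(X_t-e^{-t}x)^2\le C_*$ for all $t$. For a signed measure $\gamma$,
let $\norm\gamma_*=\int(1+|y|)\,|\gamma|(dy)$. Put $l=\lceil t_0/\Delta\rceil$,
with $t_0\ge1$, and $Q_\theta=P_\theta^l$.

For $\theta=0$, the pair $(\Xi,L)$ is independent of $W$ and does not depend on
$x$. So $Q_0(x,\cdot)$ is the law of $e^{-l\Delta}x+Y+Y'$, where $Y$ is centred
normal with variance in $[\sigma_0^2/4,\sigma_0^2/2]$, and $Y'$ is independent of
$Y$ with $\E Y'^2\le\xi_0^2$. A translation by $y$ changes the law of $Y+Y'$ by at
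most $C_*|y|$ in the norm $\norm\cdot_*$. This follows from the smoothness of the
normal density if $|y|\le1$, and from the triangle inequality otherwise. We can
thus fix $t_0$ such that $\norm{Q_0(x,\cdot)-Q_0(0,\cdot)}_*\le|x|/4$.

By \eqref{eq:multi}, (b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pert}
\norm{Q_\theta(x,\cdot)-Q_0(x,\cdot)}_*\le C\norm{h_\theta}_\infty(1+|x|).
\end{equation}
For $n$ large, therefore,
$\norm{Q_\theta(x,\cdot)-Q_0(0,\cdot)}_*\le(1+|x|)/2$. It follows that
$\norm{\gamma Q_\theta}_*\le\norm\gamma_*/2$ whenever $\gamma$ has mass zero.
Hence $P_\theta$ has an invariant law $\varpi_\theta$, with second moment at most
$C_*$, and
\begin{equation}\label{eq:ergo}
\norm{P_\theta^k(x,\cdot)-\varpi_\theta}_{TV}\le C_*(1+|x|)\,2^{-\lfloor k/l\rfloor}.
\end{equation}
This gives the mixing bound for the stationary chain and for the chain started
at $0$. It does so as well when the variables $\Sc_k$ are adjoined.

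If a law $\gamma$ has second moment at most $C_*$, then $\gamma Q_0$ has a density
bounded below on $A$ by some $c_*=c_*(\sigma_0,\xi_0)>0$. By \eqref{eq:pert}, for
$h\in S$ and $n$ large,
\begin{equation}\label{eq:equiv}
\int h^2\,d(\gamma Q_\theta)\ge(c_*-CD\norm{h_\theta}_\infty)\norm h_{L^2}^2
\ge\frac{c_*}2\norm h_{L^2}^2 .
\end{equation}
Taking $\gamma=\varpi_\theta$ completes the proof of A\ref{a:mix}.

\paragraph{Step 3: bound of the Bayes risk.}
Projecting an estimator, for $\norm\cdot_n$, on the convex set
$\{b_\theta,\theta\in\Theta\}$ does not increase its loss. We may thus take
$\hat b=b_{\hat\theta}$ with $\hat\theta\in\Theta$, and the loss is at most $1$.

Start the chain from $0$ at time $-n_0\Delta$, where
$n_0=\lceil\ln^2(T)/\Delta\rceil$. By \eqref{eq:ergo}, this changes the risk by
$O(T^{-3})$. We work with this version, whose initial law is free of $\theta$.

Let $p(\theta)=\prod_j\tau^{-1}\cos^2(\pi\theta_j/(2\tau))$, for which
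$\int|\nabla\ln p|^2p=\pi^2D/\tau^2$. Let $\bar\E$ be the expectation when
$\theta$ is drawn from $p$, and set
\[
\Sigma=\nabla\ln p(\theta)+\sum_{k=-n_0}^{n-1}\Sc_k(\phi).
\]
The density $p$ vanishes on $\partial\Theta$ and the $\Sc_k$ are centred. By
\eqref{eq:multi} and an integration by parts in each $\theta_j$,
\[
\bar\E[(\hat\theta-\theta)^\top\Sigma]=D .
\]

Let $M_\theta$ be the inverse square root of the Gram matrix of $\phi$ for
$\norm\cdot_\varpi$. By \eqref{eq:equiv}, $\norm{M_\theta}^2\le K_0$. Take
$\varphi=M_\theta\phi$, $N=M_\theta\Sigma/T$ and
$y=M_\theta^{-1}(\hat\theta-\theta)$. Then
\[
(\hat\theta-\theta)^\top\Sigma=T\,y^\top N,\qquad
\norm{\hat b-b_\theta}_n^2=y^\top\Lambda y .
\]
The second moment of $(\hat\theta-\theta)^\top\Sigma$ is at most
$4\tau^2D\,\bar\E|\Sigma|^2\le CD^3T$. By Lemma \ref{lem:design}, the event
$\Omega_n^c$ thus contributes $O(1/T)$ to its mean. The Cauchy--Schwarz
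inequality gives
\[
(D-C/T)^2\le T^2\;\bar\E\norm{\hat b-b_\theta}_n^2\;
\bar\E[N^\top\Lambda^{-1}N\one_{\Omega_n}].
\]
For each $\theta$, apply Lemma \ref{lem:design} with $e_k=\Sc_k(\varphi)$ and
$m=M_\theta\nabla\ln p(\theta)/T$. The $e_k$ are martingale differences, and
$\sum_{k=0}^{n-1}\E_\theta|\varphi(X_{k\Delta})|^2=nD$. By (c),
\[
\E_\theta|\bar N|^2\le\frac DT\Bigl(J+Cd_n+\frac{Cn_0}n\Bigr).
\]
As $n_0/n\le C\ep_n$, we conclude that
\[
\bar\E[N^\top\Lambda^{-1}N\one_{\Omega_n}]\le
\frac DT\Bigl(J+\frac{3\pi^2K_0}{T\tau^2}+C(d_n+\ep_n)\Bigr).
\]
The maximal risk is at least the Bayes risk, and the proposition follows.

\end{document}
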